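# Sum-of-Hermitian-Squares hierarchies converge at level n/2 for reflection positive and stoquastic Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bounds for the Sum-of-Hermitian-Squares hierarchy on $n$ qubits vanish only at level $3n/4$, whereas level $n/2$ suffices for classical spins. We ask which quantum Hamiltonians share the classical threshold, and show that a Perron–Frobenius property is enough. For every reflection positive Hamiltonian, including the square-lattice Heisenberg antiferromagnet, the hierarchy is exact at level $n/2$. For stoquastic local Hamiltonians, the error is governed by binary rather than quaternary Krawtchouk roots, which again gives the threshold $n/2$. Both statements follow from comparison bounds valid for arbitrary Hamiltonians. We also prove that the kernels used in earlier work cannot go below $3n/4$, even on these classes.

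## 1 Introduction

Let $H$ be a Hamiltonian on $n$ qubits with smallest eigenvalue $H_{\min}$. One can prove $H_{\min}\ge\lambda$ by writing $H-\lambda\mathbf 1$ as a sum of operators $A^\dagger A$. Let $\Sigma_r$ be the cone of such sums in which every $A$ is a linear combination of Pauli strings of weight at most $r$. Level $r$ of the *sum-of-Hermitian-squares* (SOHS) hierarchy [3] is the semidefinite program
$$H_r=\sup\{\lambda\in\mathbb R: H-\lambda\mathbf 1\in\Sigma_r\}.$$
We call $H$ *$d$-local* if its Pauli strings have weight at most $d$.

Almasi, Bugár, Rouzé and Brown [1] proved that a $d$-local Hamiltonian satisfies
$$H_{\min}-H_r\le 2(1+\sqrt2)^d\,d(d+1)\,\|H\|\,\frac{\zeta_{n,r+1}}{n}\tag{1}$$
whenever $d(d+1)\zeta_{n,r+1}\le n/2$. Here $\zeta_{n,r}$ is the smallest root of the quaternary Krawtchouk polynomial of degree $r$. Klep, Leijenhorst and Magron [2] independently found a bound of the same form. As $r/n\to t\le 3/4$, the ratio $\zeta_{n,r}/n$ tends to
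$$\varphi(t)=\tfrac14\big(3-2t-2\sqrt{3t(1-t)}\big),$$
which vanishes only at $t=3/4$.

Diagonal Hamiltonians do better. Their error is bounded in terms of binary Krawtchouk roots [4], and the hierarchy is exact for $r\ge(n+d-1)/2$ [5,6]. Whether a similar exactness threshold holds for quantum Hamiltonians is asked in [1]. A hierarchy in swap operators solves quantum max-cut at level $\lceil n/2\rceil$ [7], but its words can reach Pauli weight $n$.

The gap between $n/2$ and $3n/4$ suggests a structural question: *what physical property of a noncommuting, entangled system lets the hierarchy converge at the classical level?* Our answer is that it suffices for $e^{-\beta H}$ to be positive in either of the two senses common in many-body theory, namely stoquasticity [12] or reflection positivity [10,11].

Related notions have met semidefinite relaxations before. Hastings [8] used low-degree squares to bound the sign problem of auxiliary-field Monte Carlo, and Chadha et al. [9] combined consequences of reflection positivity with bootstrap bounds. We know of no earlier result connecting these notions to the level of convergence.

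### 1.1 Results

Split the qubits into registers $M,L,R$ of sizes $k,m,m$, so that $n=k+2m$. A bar denotes entrywise complex conjugation. A *presentation* of $H$ is an expression
$$H=\sum_{x\in\{0,1\}^k}|x\rangle\langle x|\otimes\big(A_x\otimes\mathbf 1+\mathbf 1\otimes\overline{B_x}\big)-\sum_j\big(T_j+T_j^\dagger\big),\qquad T_j=|x_j\rangle\langle y_j|\otimes C_j\otimes\overline{D_j},\tag{2}$$
with $A_x,B_x$ Hermitian. Every Hamiltonian has one. It defines two *reflected Hamiltonians*: $H^L$ is obtained by replacing $(B_x,D_j)$ with $(A_x,C_j)$, and $H^R$ by replacing $(A_x,C_j)$ with $(B_x,D_j)$.

We call $H$ *Perron–Frobenius* if it has a presentation with $A_x=B_x$ and $C_j=D_j$ throughout. There are two extreme cases.

- For $k=0$, this says that $H$ is *reflection positive*.
- For $m=0$, this says that $H$ is *stoquastic*: its off-diagonal entries are real and nonpositive.

Single-qubit unitaries preserve $\Sigma_r$, so these conditions may be checked in any product basis. Our first result needs no locality assumption.

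**Theorem 1.** *Let $k=0$, so that $n=2m$.*

1. *For every Hamiltonian and every presentation, $H_{n/2}\ge\frac12\big(H^L_{\min}+H^R_{\min}\big)$.*
2. *If $H$ is reflection positive, then $H_{n/2}=H_{\min}$. More precisely, $H-H_{\min}\mathbf 1$ is a sum of Hermitian squares of operators of the form $V\otimes\mathbf 1+\mathbf 1\otimes W$.*
3. *Some reflection positive $H$ has $H_{n/2-1}<H_{\min}$.*

For example, take a Heisenberg model $\sum_{i<j}J_{ij}\,\vec\sigma_i\cdot\vec\sigma_j$ and a bijection $i\mapsto i'$ from $L$ to $R$. Suppose that $J_{i'j'}=J_{ij}$ for $i,j\in L$, and that the matrix $(J_{ij'})_{i,j\in L}$ is positive semidefinite. Conjugating each qubit of $R$ by $Y$ sends $\vec\sigma$ to $-\overline{\vec\sigma}$. Diagonalizing $(J_{ij'})$ then shows that the model is reflection positive.

This covers antiferromagnetic chains of even length. It also covers the frustrated $J_1$–$J_2$ model with $J_1\ge2|J_2|$ on square lattices of even side, a standard test case for the hierarchy [14]. Another example is the attractive Hubbard model with real hopping on any graph, where $L$ and $R$ are the two spin species [13].

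Exactness survives small perturbations that break the symmetry.

**Theorem 2.** *Let $H$ be $d$-local and reflection positive, with a unique ground state of full Schmidt rank across $L|R$. Then $H'_{n/2+d}=H'_{\min}$ for every $d$-local Hamiltonian $H'$ in some neighbourhood of $H$.*

For general $k$ we obtain a rate. Let $\xi_{k,r}$ be the smallest root of the *binary* Krawtchouk polynomial of degree $r$ with parameter $k$.

**Theorem 3.** *Every Perron–Frobenius Hamiltonian satisfies $H_{m+k}=H_{\min}$. If $H$ is also $d$-local, $0\le r<k$ and $8d^2\xi_{k,r+1}\le k$, then*
$$H_{\min}-H_{m+r+\lceil d/2\rceil}\le 56\,d^2\,\|H\|\,\frac{\xi_{k,r+1}}{k}.$$

As $r/k\to t\le1/2$, one has $\xi_{k,r}/k\to\frac12-\sqrt{t(1-t)}$ [15]. Stoquastic Hamiltonians therefore converge at the commutative rate of [4]. The constant is quadratic in $d$, while that of (1) is exponential. For any split of the qubits and $0<\epsilon\le1$, Theorem 3 and Lemma 6 below give
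$$H_{\min}-H_\ell\le\epsilon\|H\|\qquad\text{whenever}\qquad \ell\ge\frac n2+\Big\lceil\frac d2\Big\rceil+\sqrt{\frac k2\ln\frac{56d^2}{\epsilon}}.$$

There is also a version for all local Hamiltonians. Let $H^s$ be obtained from $H$ by replacing each off-diagonal entry $h$ with $-|h|$.

**Theorem 4.** *Let $H$ be any $d$-local Hamiltonian. If $0\le r<n$ and $8d^2\xi_{n,r+1}\le n$, then*
$$H_{\min}-H_{r+\lceil d/2\rceil}\le\big(H_{\min}-H^s_{\min}\big)+24\,d^2\,\|H^s\|\,\frac{\xi_{n,r+1}}{n}.$$

The first term is the exponential decay rate, as $\beta\to\infty$, of the average sign $\operatorname{Tr}e^{-\beta H}/\operatorname{Tr}e^{-\beta H^s}$ in quantum Monte Carlo [16]. So, up to the second term, the error at level $n/2$ is bounded by the severity of the sign problem.

### 1.2 Outline of the proof technique

The polynomial kernel method [17], as applied in [1,2], uses a map $\Phi_\eta$ that multiplies each Pauli string of weight $j$ by a real number $\eta_j$. The map must send every positive semidefinite operator into $\Sigma_r$, and the resulting error bound is $\|\Phi_\eta^{-1}(H)-H\|$. No choice of $\eta$ gives our results, as we prove in Appendix C.

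**Proposition 5.** *Let $n$ be even and $r\le3n/4$. If $\eta_0=1$ and $\Phi_\eta$ sends all positive semidefinite operators into $\Sigma_r$, then $|\eta_2|\le1$ and $1-\eta_2\ge\frac43\varphi(r/n)$.*

In particular, that error bound is at least $\frac43\varphi(r/n)\|H\|$ for $H=-\sum_{i\in L}(X_iX_{i'}-Y_iY_{i'}+Z_iZ_{i'})$, which is both stoquastic and reflection positive.

We therefore work with a cone $\mathcal F_d$ that is smaller than the positive semidefinite cone. In Section 3 we show that $H-\frac12(H^L_{\min}+H^R_{\min})\mathbf 1$ lies in $\mathcal F_d$. This step is nonlinear in $H$. It writes each interaction term as the integral of a total derivative and then completes squares. In Section 4 we show that the binary kernel, applied to $M$ alone, sends $\mathcal F_d$ into $\Sigma_{m+r+\lceil d/2\rceil}$. Section 5 combines the two steps.

## 2 Preliminaries

### 2.1 Notations

For $z\in\{0,1\}^k$, we write $|z|$ for the Hamming weight and $X^z$ for the operator $|x\rangle\mapsto|x\oplus z\rangle$ on $M$. A presentation has *range at most $d$* if $|x_j\oplus y_j|\le d$ for all $j$. Every $d$-local Hamiltonian has such a presentation: take $A_x=B_x=0$ and expand $-H/2$ in terms of the form $T_j$.

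We identify the basis vector $|a\rangle\otimes|b\rangle$ of $LR$ with the matrix $|a\rangle\langle b|$. A vector of the whole system is then a family $\psi=(\psi_x)_{x\in\{0,1\}^k}$ of $2^m\times2^m$ matrices, with $\|\psi\|^2=\sum_x\operatorname{Tr}\psi_x^\dagger\psi_x$. The operator $C\otimes\overline D$ acts on a matrix as
$$\psi_x\mapsto C\psi_xD^\dagger.$$

The binary Krawtchouk polynomials $\mathcal K_j^k$, $0\le j\le k$, are defined by $\mathcal K_j^k(|z|)=\sum_{|a|=j}(-1)^{a\cdot z}$. They have degree $j$ and are orthogonal for the weights $\binom kt$ on $\{0,\dots,k\}$. The following standard facts are proved in Appendix A.

**Lemma 6.** *Let $0\le r<k$. There is a real function $u(z)$, given by a polynomial of degree $r$ in $|z|$, such that*
$$\sum_zu(z)^2=1,\qquad\sum_z|z|\,u(z)^2=\xi_{k,r+1}.$$
*If $r\ge k/2$, then $\xi_{k,r+1}\le k\,e^{-2(r-k/2)^2/k}$.*

### 2.2 A cone of elementary squares

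Let $\mathcal V$ be the space of operators $V\otimes\mathbf 1+\mathbf 1\otimes W$ on $LR$. Its elements have Pauli weight at most $m$. We define $\mathcal F_d$ as the convex cone generated by the operators $F^\dagger F$, where
$$F=\langle x|\otimes S+\langle y|\otimes S',\qquad S,S'\in\mathcal V,\quad|x\oplus y|\le d.\tag{3}$$
We use four properties of this cone.

- It is closed, since it is generated by a compact set of operators of trace one. The same holds for $\Sigma_r$.
- It contains $|x\rangle\langle x|\otimes P\otimes\mathbf 1$ and $|x\rangle\langle x|\otimes\mathbf 1\otimes P$ for all $P\succeq0$. In particular, it contains $\mathbf 1$.
- It is invariant under conjugation by each $X^z$.
- It is contained in $\Sigma_{m+k}$, because $|x\rangle\langle x|\otimes S+|x\rangle\langle y|\otimes S'$ has the same Hermitian square as $F$.

## 3 Construction of the certificate

Let $C(t)$, $t\ge0$, be a smooth path of matrices that decays exponentially together with its derivative. Set
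$$P_C=\int_0^\infty CC^\dagger\,dt,\qquad Q_C=\int_0^\infty\dot C^\dagger\dot C\,dt.$$
Any two such paths bound an interaction term by operators that act on one side at a time.

**Lemma 7.** *Let $|x\oplus y|\le d$ and $T=|x\rangle\langle y|\otimes C(0)\otimes\overline{D(0)}$. Then*
$$|x\rangle\langle x|\otimes\big(P_C\otimes\mathbf 1+\mathbf 1\otimes\overline{P_D}\big)+|y\rangle\langle y|\otimes\big(Q_C\otimes\mathbf 1+\mathbf 1\otimes\overline{Q_D}\big)-T-T^\dagger\in\mathcal F_d.\tag{4}$$

*Proof.* The maps
$$F_t\psi=\dot C(t)\psi_y+\psi_xD(t),\qquad G_t\psi=C(t)^\dagger\psi_x+\psi_y\dot D(t)^\dagger$$
are of the form (3). Expanding Hilbert–Schmidt norms gives
$$\begin{aligned}\|F_t\psi\|^2+\|G_t\psi\|^2={}&\|C^\dagger\psi_x\|^2+\|\psi_xD\|^2+\|\dot C\psi_y\|^2+\|\psi_y\dot D^\dagger\|^2\\&+2\operatorname{Re}\operatorname{Tr}\big(\psi_x^\dagger\dot C\psi_yD^\dagger+\psi_x^\dagger C\psi_y\dot D^\dagger\big).\end{aligned}$$
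The first four terms integrate to the quadratic forms of the four one-sided terms of (4). The last term equals $2\frac{d}{dt}\operatorname{Re}\operatorname{Tr}(\psi_x^\dagger C\psi_yD^\dagger)$, so it integrates to $-\langle\psi,(T+T^\dagger)\psi\rangle$. Hence the operator in (4) is $\int_0^\infty(F_t^\dagger F_t+G_t^\dagger G_t)\,dt$, which lies in the closed cone $\mathcal F_d$. ∎

We choose paths for which $P_C$ and $Q_C$ solve Lyapunov equations.

**Lemma 8.** *Let $\Omega_x,\Omega_y\succ0$. Every solution of $\dot C=-\Omega_xC\,\Omega_y^{-1}$ decays exponentially and satisfies*
$$\Omega_xP_C+P_C\Omega_x=C(0)\,\Omega_y\,C(0)^\dagger,\qquad\Omega_yQ_C+Q_C\Omega_y=C(0)^\dagger\,\Omega_x\,C(0).$$

*Proof.* The eigenvalues of $C\mapsto\Omega_xC\,\Omega_y^{-1}$ are positive, which gives the decay. From $\Omega_xC=-\dot C\Omega_y$ and its adjoint,
$$\Omega_xCC^\dagger+CC^\dagger\Omega_x=-\frac{d}{dt}\big(C\Omega_yC^\dagger\big),\qquad\Omega_y\dot C^\dagger\dot C+\dot C^\dagger\dot C\Omega_y=-\frac{d}{dt}\big(C^\dagger\Omega_xC\big).$$
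Integrate both identities. ∎

The matrices $\Omega_x$ will come from the resolvent of a reflected Hamiltonian. Let $\iota$ be the vector with $\iota_x=\mathbf 1$ for all $x$.

**Lemma 9.** *Let $G$ be Perron–Frobenius. For $s\ge0$, the operator $e^{-sG}$ acts on families of matrices as a completely positive map. For $\lambda<G_{\min}$, every component of $(G-\lambda\mathbf 1)^{-1}\iota$ is positive definite.*

*Proof.* Write $G=N-\Psi$, where $N$ and $\Psi$ are the two sums in (2). The map $e^{-sN}$ acts as $\psi_x\mapsto e^{-sA_x}\psi_xe^{-sA_x}$. The map $\Psi$ is a sum of maps $\psi_{y_j}\mapsto C_j\psi_{y_j}C_j^\dagger$ and $\psi_{x_j}\mapsto C_j^\dagger\psi_{x_j}C_j$. Thus $e^{-sN}$ and $e^{s\Psi}$ are completely positive, and so is $e^{-sG}$ by the Lie product formula. Finally,
$$(G-\lambda\mathbf 1)^{-1}\iota=\int_0^\infty e^{s\lambda}e^{-sG}\iota\,ds.$$
Each component of the integrand is positive semidefinite, and is positive definite for small $s$. ∎

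**Proposition 10.** *For every presentation of range at most $d$,*
$$H-\tfrac12\big(H^L_{\min}+H^R_{\min}\big)\mathbf 1\in\mathcal F_d.$$

*Proof.* Fix $\lambda<H^L_{\min}$ and put $\Omega=(H^L-\lambda\mathbf 1)^{-1}\iota$. By Lemma 9, each $\Omega_x$ is positive definite. Let $C_j(t)$ solve $\dot C=-\Omega_{x_j}C\,\Omega_{y_j}^{-1}$ with initial value $C_j$, and define
$$a_x=\sum_{j:\,x_j=x}P_{C_j}+\sum_{j:\,y_j=x}Q_{C_j},\qquad E_x=A_x-a_x-\frac\lambda2\mathbf 1.$$
The $x$-component of the equation $\iota=(H^L-\lambda\mathbf 1)\Omega$ reads
$$\mathbf 1=A_x\Omega_x+\Omega_xA_x-\lambda\Omega_x-\sum_{j:\,x_j=x}C_j\Omega_{y_j}C_j^\dagger-\sum_{j:\,y_j=x}C_j^\dagger\Omega_{x_j}C_j.$$
By Lemma 8, the right side equals $E_x\Omega_x+\Omega_xE_x$. If $v$ is a unit eigenvector of the Hermitian matrix $E_x$ with eigenvalue $e$, we get $1=2e\langle v,\Omega_xv\rangle$. Hence $E_x\succ0$.

Repeat the construction for $H^R$ with a number $\mu<H^R_{\min}$. This yields paths $D_j(t)$ and matrices $b_x$ such that $E'_x=B_x-b_x-\frac\mu2\mathbf 1\succ0$.

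Now apply Lemma 7 to each pair $(C_j(t),D_j(t))$ and sum over $j$:
$$\sum_x|x\rangle\langle x|\otimes\big(a_x\otimes\mathbf 1+\mathbf 1\otimes\overline{b_x}\big)-\sum_j\big(T_j+T_j^\dagger\big)\in\mathcal F_d.$$
Adding $\sum_x|x\rangle\langle x|\otimes(E_x\otimes\mathbf 1+\mathbf 1\otimes\overline{E'_x})\in\mathcal F_d$ gives $H-\frac{\lambda+\mu}2\mathbf 1\in\mathcal F_d$. Since the cone is closed, we may let $\lambda\uparrow H^L_{\min}$ and $\mu\uparrow H^R_{\min}$. ∎

**Remark 11.** Proposition 10 has three precursors.

- For $k=0$, the eigenvalue inequality that it implies is the Schwarz inequality of reflection positivity [10,11].
- For reflection positive $H$ with a positive definite ground state, it follows by a ground state transformation from Vernooij and Wirth [18, Theorem 2.5]. They write the quadratic form of a KMS-symmetric Markov generator as a sum of squared commutators. The paths in Lemma 8 are those of their $\mathscr V$-transform.
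- For $m=0$, it is the Hermitian form of the fact that symmetric H-matrices with nonnegative diagonal have factor width at most two [19].

The proof above treats these cases together. It also allows unrelated paths on the two sides, which is why it applies to Hamiltonians with no symmetry.

## 4 Construction of the linear map

In this section $k\ge1$. With $u$ as in Lemma 6, define
$$\Phi(G)=\sum_{z\in\{0,1\}^k}u(z)^2\,X^zGX^z.$$
This map is unital and preserves $d$-locality. On diagonal operators of $M$ it is the kernel of Slot and Laurent [4].

**Lemma 12.** $\Phi(\mathcal F_d)\subseteq\Sigma_{m+r+\lceil d/2\rceil}$.

*Proof.* Take $F$ as in (3), and choose $w$ within Hamming distance $\lceil d/2\rceil$ of both $x$ and $y$. The operator $U=\sum_zu(z)\,|w\oplus z\rangle\langle w\oplus z|$ is a polynomial of degree at most $r$ in the operators $Z_i$. Therefore
$$\widetilde F=UX^{w\oplus x}\otimes S+UX^{w\oplus y}\otimes S'$$
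has Pauli weight at most $r+\lceil d/2\rceil+m$. For every $z$ we have $(\langle w\oplus z|\otimes\mathbf 1)\widetilde F=u(z)FX^z$. Summing the Hermitian squares over $z$ gives $\widetilde F^\dagger\widetilde F=\Phi(F^\dagger F)$. ∎

Since $\Phi$ is controlled only on $\mathcal F_d$, we measure errors in the norm attached to that cone. On the real space of $d$-local Hermitian operators, put
$$\|G\|_*=\min\{c\ge0:\ c\mathbf 1+G\in\mathcal F_d\ \text{ and }\ c\mathbf 1-G\in\mathcal F_d\}.$$
This is finite by Proposition 10. It is a norm, it dominates the operator norm, and it is invariant under conjugation by $X^z$. In Appendix B we prove the following estimate.

**Lemma 13.** *Let $\theta=4d^2\xi_{k,r+1}/k$. Every $d$-local Hermitian $G$ satisfies $\|\Phi(G)-G\|_*\le\theta\|G\|_*$.*

**Proposition 14.** *Let $H$ be $d$-local, with $H-\lambda\mathbf 1\in\mathcal F_d$. If $8d^2\xi_{k,r+1}\le k$, then*
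$$H_{m+r+\lceil d/2\rceil}\ge\lambda-8d^2\,\|H\|_*\,\frac{\xi_{k,r+1}}k.$$

*Proof.* We have $\theta\le1/2$. By the Neumann series, $\Phi$ is invertible on $d$-local Hermitian operators, and $\|\Phi^{-1}(H)-H\|_*\le\epsilon$ with $\epsilon=2\theta\|H\|_*$. Thus
$$\Phi^{-1}(H)-(\lambda-\epsilon)\mathbf 1=(H-\lambda\mathbf 1)+\big(\epsilon\mathbf 1+\Phi^{-1}(H)-H\big)\in\mathcal F_d.$$
Apply $\Phi$ and use Lemma 12. ∎

## 5 Proofs of Theorems 1–4

*Proof of Theorem 1.* For $k=0$, the cone $\mathcal F_d$ consists of the sums of Hermitian squares of elements of $\mathcal V$. Proposition 10 gives part 1. It also gives part 2, since in that case $H^L=H^R=H$.

For part 3, let $G=|0^m\rangle\langle0^m|$ and $H=G\otimes\mathbf 1+\mathbf 1\otimes G$, so that $H_{\min}=0$. Suppose $H_{m-1}=0$. By closedness, $H\in\Sigma_{m-1}$. Taking the expectation in $|1^m\rangle$ on $R$ gives $G=\sum_iS_i^\dagger S_i$, where each $S_i$ has weight less than $m$.

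Since $G$ has rank one, $S_i=|\phi_i\rangle\langle0^m|$ for some vectors $\phi_i$. For $a\in\{0,1\}^m$, let $P_a$ be the Pauli string equal to $X$ on the support of $a$ and to $Z$ elsewhere. It has weight $m$, so $0=\operatorname{Tr}(P_aS_i)=\langle a|\phi_i\rangle$. Hence every $S_i$ vanishes, a contradiction. ∎

*Proof of Theorem 2.* Let $K=H-H_{\min}\mathbf 1$, and let $\Omega$ be the normalized ground state, which is an invertible matrix.

By Lemma 9 and the Kraus representation, $e^{-sK}=\sum_jE_j\otimes\overline{E_j}$ for some matrices $E_j$. This operator is Hermitian, so it equals the average of that sum and its adjoint. Hence $K_s=(\mathbf 1-e^{-sK})/s$ is reflection positive for $s>0$, with smallest eigenvalue $0$. Theorem 1 gives
$$K_s=\sum_iF_i^\dagger F_i,\qquad F_i\in\mathcal V,$$
and necessarily $F_i\Omega=0$. The remainder is
$$K-K_s=\tfrac s2\,K\sigma K,\qquad\sigma=g(sK),\qquad g(t)=\frac{2(e^{-t}-1+t)}{t^2},\quad g(0)=1.$$

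The identity is an interior point of $\Sigma_m$ among Hermitian operators. Indeed, $(P\otimes\mathbf 1\pm\mathbf 1\otimes Q)^2=2(\mathbf 1\pm P\otimes Q)$ for all Pauli strings $P$ on $L$ and $Q$ on $R$. Fix $s$ so small that $\sigma$ is also an interior point.

Now let $H'\to H$, and put $K'=H'-H'_{\min}\mathbf 1$. Eventually $H'$ has a unique normalized ground state $\Omega'$, which we choose so that $\Omega'\to\Omega$. In particular, $\Omega'$ is invertible. Regarding the vector $F_i\Omega'$ as a matrix, set
$$F_i'=F_i-\big((F_i\Omega')\,\Omega'^{-1}\big)\otimes\mathbf 1\in\mathcal V.$$
Then $F_i'\Omega'=0$ and $F_i'\to F_i$.

The Hermitian operator $\Delta=K'-\sum_iF_i'^\dagger F_i'$ annihilates $\Omega'$, which spans $\ker K'$. Writing $K'^+$ for the pseudoinverse, we therefore have
$$\Delta=\tfrac s2\,K'\sigma'K',\qquad\sigma'=\tfrac2s\,K'^+\Delta K'^++|\Omega'\rangle\langle\Omega'|.$$
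The rank of $K'$ is eventually constant, so $K'^+\to K^+$ and hence $\sigma'\to\sigma$. Thus $\sigma'\in\Sigma_m$ when $H'$ is close enough to $H$. Since $K'$ is $d$-local, $\Delta\in\Sigma_{m+d}$, and so $K'\in\Sigma_{m+d}$. ∎

*Proof of Theorem 3.* Proposition 10, applied with range $k$, gives $H-H_{\min}\mathbf 1\in\mathcal F_k\subseteq\Sigma_{m+k}$. This is the first claim.

Let $H$ be $d$-local. We normalize its Perron–Frobenius presentation in two ways.

First, discard the terms with $C_j=0$. If $x_j\ne y_j$, the $(x_j,y_j)$ block of $H$ is then minus a nonempty sum of nonzero completely positive maps, so it is nonzero. Locality forces $|x_j\oplus y_j|\le d$.

Second, if $x_j=y_j$, write $C_j=C+c\mathbf 1$ with $C$ traceless. Replacing $C_j$ by $C$ and subtracting $\bar cC+cC^\dagger+|c|^2\mathbf 1$ from $A_{x_j}$ leaves $H$ unchanged. So we may assume that these $C_j$ are traceless.

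Write $H=N-\Psi$ as in Lemma 9. Let $\mathcal D$ delete the blocks that are off-diagonal on $M$. Let $\mathcal T_L$ and $\mathcal T_R$ replace the indicated tensor factor by its normalized trace times the identity. These maps are contractions for the operator norm, and
$$N=(\mathcal T_L+\mathcal T_R-\mathcal T_L\mathcal T_R)\,\mathcal D(H).$$
Hence $\|N\|\le3\|H\|$.

By Proposition 10, $H-H_{\min}\mathbf 1\in\mathcal F_d$. The operator $-H$ has the presentation with data $(-A_x,-A_x,C_j,-C_j)$. Both of its reflected Hamiltonians equal $-N-\Psi=H-2N$, whose norm is at most $7\|H\|$. A second application of Proposition 10 therefore gives $\|H\|_*\le7\|H\|$. Proposition 14 with $\lambda=H_{\min}$ completes the proof. ∎

*Proof of Theorem 4.* Take $m=0$, so that the data of a presentation are scalars, and write $h_{xy}=\langle x|H|y\rangle$. Present $\pm H$ with $A_x=B_x=\pm h_{xx}/2$, and with one term for each unordered pair $x\ne y$ such that $h_{xy}\ne0$. Choose that term so that $C\overline D=\mp h_{xy}$ and $|C|=|D|$. These presentations have range at most $d$.

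For $H$, both reflected Hamiltonians are $H^s$. For $-H$, both are $H^s-2\mathcal D(H^s)$. Proposition 10 gives $H-H^s_{\min}\mathbf 1\in\mathcal F_d$ and $\|H\|_*\le3\|H^s\|$. Now apply Proposition 14. ∎

**Remark 15 (Observables).** Let $H$ be reflection positive with a unique ground state $\Omega$. Let $\omega$ be any optimal solution of the moment relaxation at level $n/2$, that is, a linear functional with $\omega(\mathbf 1)=1$, $\omega\ge0$ on $\Sigma_{n/2}$ and $\omega(H)=H_{\min}$. Then $\omega$ gives the true ground state expectation $\langle O\rangle$ of every observable $O$ on $L$, and likewise on $R$.

To see this, note that $H$ commutes with $\psi\mapsto\psi^\dagger$. We may thus take $\Omega$ Hermitian, so that $O\otimes\mathbf 1$ and $\mathbf 1\otimes\overline O$ have the same expectation. The reflected Hamiltonians of $H+\epsilon\,O\otimes\mathbf 1$ are $H+\epsilon(O\otimes\mathbf 1+\mathbf 1\otimes\overline O)$ and $H$. Theorem 1 and first-order perturbation theory give $\epsilon\,\omega(O\otimes\mathbf 1)\ge\epsilon\langle O\rangle+o(\epsilon)$. Taking both signs of $\epsilon$ proves the claim.

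## 6 Conclusion and future work

We have shown that Perron–Frobenius Hamiltonians keep the classical threshold $n/2$, however entangled their ground states are. The certificates use at most $2^{n+1}\sum_{j\le\lceil d/2\rceil}\binom kj$ Pauli strings, compared with about $4^n/2$ at level $3n/4$. They remain exponentially large, so these are statements about the strength of the hierarchy and do not give efficient algorithms.

Three points are not settled here. For stoquastic Hamiltonians we prove Gaussian decay of the error beyond level $n/2$, but not exactness near that level. The example showing that $n/2$ is optimal in Theorem 1 is not local. Finally, the neighbourhood in Theorem 2 depends on $H$, and we give no bound on its size that is uniform in $n$.

## A Proof of Lemma 6

Write $\xi=\xi_{k,r+1}$. Let $u(z)$ be the polynomial $\mathcal K^k_{r+1}(t)/(t-\xi)$ evaluated at $t=|z|$, normalized so that $\sum_zu(z)^2=1$. Then $(|z|-\xi)u(z)^2$ is a multiple of $\mathcal K^k_{r+1}(|z|)\,u(z)$, which sums to zero by orthogonality. This proves the first claim.

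Let $v\ne0$ be any real polynomial of degree at most $r$ in $|z|$. By Gauss quadrature, $\sum_z|z|v(z)^2/\sum_zv(z)^2$ is a weighted average of the roots of $\mathcal K^k_{r+1}$, so it is at least $\xi$. Choose $v(z)=2^{-k}\sum_{|a|\le r}(-1)^{a\cdot z}$, and put $\beta=2^{-k}\sum_{j\le r}\binom kj$. Then $\sum_zv(z)^2=v(0)=\beta$, and so
$$\xi\le\frac{k(\beta-\beta^2)}{\beta}=k(1-\beta).$$
For $r\ge k/2$, Hoeffding's inequality gives $1-\beta\le e^{-2(r-k/2)^2/k}$. ∎

## B Proof of Lemma 13

We adapt the block sensitivity argument of [20]. For $1\le j\le k$, let $\Phi_j(G)$ be the average of $X^zGX^z$ over $|z|=j$, and put $b=\lfloor k/j\rfloor\ge k/(2j)$.

Fix strings $z_1,\dots,z_b$ of weight $j$ with disjoint supports. Form a random string $z$ by including each $z_i$ independently with probability $p$, and set $G(p)=\mathbb E\,[X^zGX^z]$. This multiplies a Pauli string by $(1-2p)^e$, where $e$ is the number of operators $X^{z_i}$ that anticommute with it. For a string of weight at most $d$, we have $e\le d$. So $G(p)$ is a polynomial of degree at most $d$, with
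$$\|G(p)\|_*\le\|G\|_*\quad(0\le p\le1),\qquad G'(0)=\sum_{i=1}^b\big(X^{z_i}GX^{z_i}-G\big).$$

Markov's inequality states that a real polynomial $f$ of degree at most $d$ satisfies $|f'(0)|\le2d^2\max_{[0,1]}|f|$. Applying it to linear functionals of $G(p)$ gives $\|G'(0)\|_*\le2d^2\|G\|_*$. Averaging over all choices of $z_1,\dots,z_b$, we get
$$\|\Phi_j(G)-G\|_*\le\frac{2d^2}b\|G\|_*\le\frac{4d^2j}k\|G\|_*.$$
Finally, $\Phi$ is a convex combination of $\Phi_0=\mathrm{id},\Phi_1,\dots,\Phi_k$ in which the mean of $j$ is $\xi_{k,r+1}$. ∎

## C Proof of Proposition 5

The argument uses the trade-off for asymmetric cloning [21]. Pair up the qubits, and let $\rho$ be the image under $\Phi_\eta$ of the product of Bell projectors on the pairs. Then $\operatorname{Tr}\rho=1$ and $\rho=\sum_jA_j^\dagger A_j$, where each $A_j$ has weight at most $r$. Put
$$|A\rangle\!\rangle=\sum_a|a\rangle\otimes A|a\rangle,\qquad v=\sum_j|j\rangle\otimes|A_j^\dagger\rangle\!\rangle.$$
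This is a unit vector whose reduced state on the last factor is $\rho$.

Let $\Pi_i$ be the Bell projector on the two copies of qubit $i$. For a Pauli string $P$, it fixes $|P\rangle\!\rangle$ if $P$ is trivial at $i$, and annihilates it otherwise. Hence $\sum_i\|(\mathbf 1-\Pi_i)v\|^2\le r$, and some $i$ satisfies $\|(\mathbf 1-\Pi_i)v\|^2\le t$, where $t=r/n$.

Let $\Pi'$ be the Bell projector on qubit $i$ and its partner, both in the last factor. Then
$$\|(\mathbf 1-\Pi')v\|^2=\tfrac34(1-\eta_2),$$
which implies $-\frac13\le\eta_2\le1$.

Since $\Pi_i\Pi'\Pi_i=\frac14\Pi_i$, unit vectors in the ranges of $\Pi_i$ and $\Pi'$ make an angle of at least $\pi/3$. The triangle inequality for angles gives
$$\arcsin\sqrt t+\arcsin\sqrt{\tfrac34(1-\eta_2)}\ge\frac\pi3.$$
For $t\le3/4$, it follows that $\frac34(1-\eta_2)\ge\sin^2\big(\frac\pi3-\arcsin\sqrt t\big)=\varphi(t)$. ∎
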